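\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Ent}{\mathrm{Ent}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The Number of Interventions Needed to Identify\\ a Random DAG with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every variable is observed, a random directed acyclic graph (DAG) of constant density is identified by a bounded expected number of interventions. We determine what happens in the linear Gaussian model when a constant fraction of the variables can be neither measured nor manipulated. Let the DAG have $n$ vertices and density $\rho$. Let a random fraction $\alpha$ of the vertices be observed, along with a final segment of length $o(n)$. The number of single-node interventions needed to identify the model is zero if $\rho<\alpha^2$, and $(\rho/\alpha-\alpha+o(1))n$ if $\alpha^2<\rho<\min\{\alpha,2\alpha^2\}$. For larger $\rho$ no set of interventions suffices. Random targets attain the optimum, even when the graph and the number of hidden variables are unknown. They recover the interventional Markov equivalence class of the entire DAG, including its hidden part. Above the threshold of such a design, for all but a vanishing set of densities, the equality constraints on the data carry a vanishing fraction of the information in the graph.
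\end{abstract}

\section{Introduction}

Observational data determine a causal DAG only up to Markov equivalence, and the remaining ambiguity has to be removed by experiments. \citet{katz} asked how large this obstacle is for a typical graph. For randomly ordered Erd\H{o}s--R\'enyi graphs of constant density, they showed that the expected $\log$-size of the interventional Markov equivalence class ($I$-MEC) converges to a constant. So does the expected number of single-node interventions that identify the DAG. Their analysis assumes that all variables are observed, and they propose relaxing this assumption as a direction for further research.

Suppose instead that a constant fraction of the vertices is hidden. Conditional independence is then of little use: apart from the first $O(\log n)$ vertices, any two observed vertices have a common hidden parent. Moreover, a constant fraction of the edges have both ends hidden. We show that in the linear Gaussian model the whole graph can nevertheless be recovered, and we find the experimental cost of doing so. Write $\rho$ for the density and $\alpha$ for the observed fraction. Our contributions are the following.
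\begin{enumerate}[itemsep=-2pt]
\item We determine the minimum number of single-node interventions to first order. It has three phases: zero, $(\rho/\alpha-\alpha)n$, and infinite (Theorem~\ref{thm-number}). The lower bounds hold even if the targets are chosen with full knowledge of the graph.
\item We show that $\gamma n$ random targets suffice when $\rho<\alpha\min\{1,\alpha+\gamma\}$, with no knowledge of the graph. The data then determine the $I$-MEC of the full DAG (Theorem~\ref{thm-recovery}). This is what the same experiments would reveal if nothing were hidden.
\item We show that this transition is all-or-nothing. Above it, on average over $\rho$, the equality constraints on the data contain $o(n^2)$ bits about the graph (Theorem~\ref{thm-nothing}).
\end{enumerate}
The longer proofs are in the appendix.

\textbf{Related Work:} Class sizes have since been studied for uniformly random DAGs \citep{schmid}, for sparse DAGs and uniformly random mixed graphs \citep{jahn}, and for preferential attachment graphs \citep{engel}. Experimental design with hidden variables, as in \citet{hyttinen} and \citet{kocaoglu}, aims at the effects and the confounding among the observed variables.

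For a known linear Gaussian graph, \citet{leung} treat one hidden source by Jacobian methods, and \citet{sturma} give trek-based criteria for general hidden structure. \citet{dong24} give sufficient conditions, based on pure children, for identifying all edge weights. For an unknown graph, \citet{dong25} and \citet{asiaee} recover the algebraic equivalence class by comparing dimensions. Our question is what that class says about a typical graph with linearly many hidden vertices. \citet{adams} characterize identifiability under non-Gaussian or heterogeneous noise. We know of no earlier determination of the number of interventions needed to recover the hidden part of a random DAG.

Several tools come from other fields. Lemma~\ref{lem-tensor} is a characteristic-zero counterpart of the erasure capacity theorem of \citet{pfister} for dual tensor codes. We prove it with the symmetry argument of \citet{kudekar}, followed by a sparse parity-check argument in the spirit of \citet{dinur}. The arrangement of checks in the appendix adapts the construction of \citet{wenger}. Recovering vectors by intersecting subspaces is a familiar idea in dictionary learning \citep{hillar}.

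\section{Preliminaries and Definitions}

\subsection{Random Order DAGs with Hidden Vertices}

Fix $\rho,\alpha\in(0,1)$ and put $\theta=1-\alpha$. As in \citet{katz}, the DAG $G_n$ has vertex set $[n]$ and contains each edge $i\to j$, $i<j$, independently with probability $\rho$. The order is not revealed to the learner.

Each of the first $n-K_n$ vertices is \emph{hidden} independently with probability $\theta$, and all other vertices are \emph{observed}. We call these sets $H$ and $O$. Here $K_n=o(n)$ is any sequence that grows faster than every power of $\log n$. Some such restriction is needed for exact recovery, because a hidden last vertex leaves no trace in the data.

For $0\le\gamma\le\alpha$, the \emph{random design of rate $\gamma$} puts each observed vertex in the target set $I$ independently with probability $\gamma/\alpha$. Thus $|I|=(\gamma+o(1))n$ with high probability (w.h.p.). Observed vertices outside $I$ are called \emph{plain}.

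\subsection{The Model and Its Interventional Data}

On a DAG $G=(V,E)$ with $V=O\cup H$, let
\[
X_j=\sum_{i\in\pa(j)}b_{ij}X_i+\varepsilon_j ,
\]
where the $\varepsilon_j\sim N(0,\omega_j)$ are independent. Write $X=A\varepsilon$, so that $A_{ji}$ is the total effect of $i$ on $j$, and let $\Sigma$ be the covariance matrix of $X$. Rescaling a hidden variable changes nothing observable, so we set $\omega_h=1$ for $h\in H$ unless stated otherwise. This leaves $|E|+|O|$ parameters. Numbers are called \emph{generic} if they are algebraically independent over $\mathbb Q$. Almost all parameter values are generic.

Setting $X_T=x$ by intervention replaces $X$ by $X+A_{VT}A_{TT}^{-1}(x-X_T)$. Hence observation, together with setting each $o\in I$ in turn to a nonzero constant, reveals exactly the \emph{data}
\[
(\Sigma_{OO},\,A_{OI}).
\]
By the same formula, the data for $I=O$ determine the result of intervening on any set of observed variables. If $W\subseteq V$ is closed under taking parents, the data of the induced graph $G[W]$ are the entries indexed by $O\cap W$.

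Let $\M(G,I)$ be the complex Zariski closure of the set of possible data. This irreducible variety records all equality constraints of the model. It is the smallest variety defined over $\mathbb Q$ that contains the data at any one generic parameter value.

\subsection{Interventional Markov Equivalence}

Two DAGs on $V$ lie in the same $I$-MEC if and only if they are Markov equivalent and orient every edge at a vertex of $I$ in the same way \citep{hauser}. We apply this notion to the full DAG, hidden vertices included. We also use the standard fact that $\det\Sigma_{\{i\}\cup T,\{j\}\cup T}$ vanishes identically if and only if $T$ d-separates $i$ from $j$ \citep{sullivant}.

\subsection{Metrics of Interest}

We call $(G,I)$ \emph{identifiable} if $\dim\M(G,I)=|E|+|O|$. Equivalently, generic parameters are algebraic over the field generated by the data, so that the data and the graph determine them up to finitely many choices. We study two metrics.
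\begin{enumerate}[itemsep=-2pt]
\item $I_n$ is the least size of a set $I\subseteq O$ for which $(G_n,I)$ is identifiable. It is $\infty$ if there is no such set.
\item $J_n(\rho,\gamma)$ is the mutual information, in bits, between $G_n$ and $\M(G_n,I)$ under the random design of rate $\gamma$, given the order, $H$ and $I$.
\end{enumerate}

\section{Main Results}

\begin{theorem}\label{thm-number}
With high probability,
\[
I_n=\begin{cases}
0 & \text{if } \rho<\alpha^2,\\[2pt]
\left(\dfrac{\rho}{\alpha}-\alpha+o(1)\right)n & \text{if } \alpha^2<\rho<\min\{\alpha,2\alpha^2\},\\[8pt]
\infty & \text{if } \rho>\min\{\alpha,2\alpha^2\}.
\end{cases}
\]
\end{theorem}

The definition of $I_n$ assumes that the graph is known and tolerates a finite ambiguity. The next theorem shows that the same budget suffices without these concessions. Put
\[
\rho_c(\gamma)=\alpha\min\{1,\alpha+\gamma\}.
\]

\begin{theorem}\label{thm-recovery}
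Let $I$ be the random design of rate $\gamma$, and let $\rho<\rho_c(\gamma)$. Then $(G_n,I)$ is identifiable w.h.p. Moreover, there is a map, not depending on $n,\rho,\alpha,\gamma$, with the following property. W.h.p.\ over $(G_n,H,I)$, and for all generic parameters, it takes the data to the $I$-MEC of $G_n$ and the full matrix $\Sigma$, up to renaming and rescaling the hidden variables.
\end{theorem}

\begin{theorem}\label{thm-nothing}
For every $\gamma\in[0,\alpha]$ we have $\int_{\rho_c(\gamma)}^1J_n(\rho,\gamma)\,d\rho=o(n^2)$.
\end{theorem}

Most of the work lies in Theorem~\ref{thm-recovery}, which we prove in three steps. a) We show that a random set of tensor products is linearly independent up to the dimension bound (Section~\ref{sec-tensor}). b) We degenerate the parameters so that the Jacobian of the data consists mostly of such sets. This gives identifiability for a known graph (Section~\ref{sec-known}). c) We treat the last few vertices as random linear measurements of all the earlier ones, and recover the unknown graph from them (Section~\ref{sec-unknown}).

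\subsection{Random Sets of Tensor Products}\label{sec-tensor}

A \emph{$q$-random} subset contains each element independently with probability $q$.

\begin{lemma}\label{lem-tensor}
Fix $a,a'\in(0,1)$ with $\rho<aa'$. Let $u_1,\dots,u_L$ and $v_1,\dots,v_L$ be vectors with jointly generic coordinates, in dimensions at least $aL$ and $a'L$ respectively. Let $F\subseteq[L]^2$ be $\rho$-random. There is $c>0$ such that, for large $L$, the products $u_i\otimes v_j$, $(i,j)\in F$, are linearly independent with probability at least $1-e^{-cL}$.
\end{lemma}

This lemma explains the threshold. A change in $b_{ij}$ moves the data by the product of a vector attached to $i$ and a vector attached to $j$. The second lists the effects of $j$ on the $\alpha n$ observed vertices. The first lists the covariances of $i$ with these vertices and the effects of the $\gamma n$ targets on $i$. The two rates are $\alpha$ and $\min\{1,\alpha+\gamma\}$.

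\subsection{Identifiability for a Known Graph}\label{sec-known}

Let $S=\lceil\log^{C_1}n\rceil$ and $K=\lceil\log^{C_2}n\rceil$. Consider between $n/2$ and $n$ ordered vertices, each labeled as hidden, target or plain. The labeling is \emph{balanced} if the last $K$ vertices are observed and every interval of $S$ vertices contains at most $\theta S+S^{3/4}$ hidden vertices, at least $\gamma S-S^{3/4}$ targets, and at least $(\alpha-\gamma)S-S^{3/4}$ plain vertices.

\begin{theorem}\label{thm-known}
Let $\rho<\rho_c(\gamma)$. There are constants $C_2>C_1\ge8$ such that, for large $n$ and every balanced labeling, the random order DAG of density $\rho$ is identifiable with probability at least $1-\exp(-\log^7n)$.
\end{theorem}

\subsection{Recovering an Unknown Graph}\label{sec-unknown}

Put
\[
w=\lceil\log^2|O|\rceil,\qquad \kappa=\lceil5w\log|O|\rceil,\qquad k=\lceil\log^4|O|\rceil .
\]
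A set of vertices is \emph{terminal} if it is closed under taking children.

\begin{definition}
A pair $(G,I)$ with $|O|>k$ and $\kappa\ge2$ is \textbf{regular} if the following hold at generic parameters. For every terminal set $D$ with $|D|\le k$:
\begin{enumerate}[label=(R\arabic*),itemsep=-1pt]
\item $D\subseteq O$, and $(G-D,I\setminus D)$ is identifiable.
\item If $o\in O\setminus D$ is not a sink of $G-D$, then $\Sigma_{oo}$ is algebraic over the other data of $G-D$.
\end{enumerate}
When $|D|=k$, write $s_i=\Sigma_{O\setminus D,\,i}$ and $Q_j=\spn\{s_i:i\in\pa(j)\setminus D\}$. Then also:
\begin{enumerate}[label=(R\arabic*),itemsep=-1pt,start=3]
\item The sets $\ch(i)\cap D$, $i\notin D$, have size at least $\kappa$, and none contains another. For distinct $i,j\in D$, at least $k+1$ parents of $i$ lie outside $D\cup\pa(j)$.
\item For $j\in D$ and $Z\subseteq V\setminus D$ with $|Z|\le k+1$, the vectors $s_i$, $i\in(\pa(j)\setminus D)\cup Z$, are linearly independent.
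\item A vector lying in $Q_j$ for $\kappa$ different $j\in D$ is a combination of at most $k$ of the $s_i$, $i\notin D$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm-rigid}
Let $(G,I)$ and $(G',I)$ be regular, with the same observed vertices, and let $\M(G,I)=\M(G',I)$. After renaming hidden vertices, $G$ and $G'$ lie in the same $I$-MEC. Generic parameters that give the same data give the same $\Sigma$, up to rescaling hidden variables.
\end{theorem}

The two graphs are not assumed to share an order or to have equally many hidden vertices.

\begin{theorem}\label{thm-regular}
Under the hypotheses of Theorem~\ref{thm-recovery}, $(G_n,I)$ is regular w.h.p.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm-recovery}]
By Theorem~\ref{thm-regular} we may assume that $(G_n,I)$ is regular. Identifiability is (R1) with $D=\emptyset$. Given the data, choose any regular $(G',I)$ and generic parameters that produce them, and return the corresponding $I$-MEC and covariance matrix. Such a choice exists. Generic data determine the variety, so $\M(G',I)=\M(G_n,I)$ and Theorem~\ref{thm-rigid} applies.
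\end{proof}

\subsection{Lower Bounds}

Apart from entries that are constant because of the order, the data have $(\alpha^2+\alpha\gamma+o(1))\binom n2$ entries under the random design. They are also a function of the noise variances and of $A_{OV}$, which has at most $(\alpha+o(1))\binom n2$ nonzero entries. Hence, w.h.p.\ over $H$ and $I$, every DAG $G$ consistent with the order satisfies
\begin{equation}\label{eq-dim}
\dim\M(G,I)\le(\rho_c(\gamma)+o(1))\tbinom n2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-number}]
The first case is Theorem~\ref{thm-recovery} with $\gamma=0$. The third follows from \eqref{eq-dim} with $\gamma=\alpha$, that is $I=O$, since $G_n$ has $(\rho+o(1))\binom n2$ edges.

In the second case, every $\gamma\in(\rho/\alpha-\alpha,\alpha]$ has $\rho<\rho_c(\gamma)$, which gives the upper bound. For the lower bound, fix $\delta>0$ and let $T$ be the last $\lfloor\delta n\rfloor$ vertices. There are $(\rho+o(1))(\delta-\delta^2/2)n^2$ edges with head in $T$. Their weights affect only the data in rows $T\cap O$, which have at most $(\alpha\delta+o(1))n(|O|+|I|)$ entries. So w.h.p.\ every identifiable $(G_n,I)$ satisfies
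\[
\rho(1-\delta/2)\le\alpha(\alpha+|I|/n)+o(1).
\]
Now let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-nothing}]
Fix $H$ and $I$, write $\M=\M(G_n,I)$, and let $\xi_e$ be the edge indicators. Call $e$ pivotal if changing $\xi_e$ changes $\M$. By the chain rule and independence of the $\xi_e$, the mutual information is
\[
\Ent(\M)\le\sum_e\Ent\big(\M\mid(\xi_f)_{f\ne e}\big)\le\sum_e\PP(e\text{ is pivotal}).
\]
Adding an edge can only enlarge $\M$. Since the varieties are irreducible, adding a pivotal edge raises the dimension by at least one. By Russo's formula, the last sum is at most $\frac{d}{d\rho}\E[\dim\M]$.

Average over $H,I$ and integrate from $\rho_c-\epsilon$ to $1$. At the lower end, $\E[\dim\M]\ge(\rho_c-\epsilon-o(1))\binom n2$ by Theorem~\ref{thm-recovery}. At the upper end \eqref{eq-dim} applies. The integral is therefore at most $(\epsilon+o(1))\binom n2$ for every small $\epsilon>0$.
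\end{proof}

\section{Discussion of the Results}

Below $\rho_c(\gamma)$, the recovered class is contained in the MEC of $G_n$. Its expected $\log$-size is therefore bounded by the constants of \citet{katz}.

Above $\rho_c(\gamma)$, Theorem~\ref{thm-nothing} gives $J_n=o(n^2)$ outside a set of densities of measure $o(1)$. At these densities, the expected $\log_2$-number of DAGs with the same constraints as $G_n$ is at least $(h(\rho)-o(1))\binom n2$, where $h$ is the binary entropy. To first order, this is the entire entropy of $G_n$.

The table evaluates Theorem~\ref{thm-number} at the four densities simulated by \citet{katz}.
\begin{center}
\begin{tabular}{l|cccc}
density $\rho$ & 0.1 & 0.2 & 0.5 & 0.7\\\hline
hidden fraction below which observation suffices & 0.684 & 0.553 & 0.293 & 0.163\\
hidden fraction above which no design suffices & 0.776 & 0.684 & 0.500 & 0.300
\end{tabular}
\end{center}
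For example, at density $0.5$ with $40\%$ of the variables hidden, $(7/30+o(1))n$ interventions are necessary and sufficient.

\section{Conclusion}

We determined the number of single-node interventions needed to identify a dense random linear Gaussian DAG with a constant fraction of hidden variables. Random targets are asymptotically optimal, and they recover the hidden part of the graph along with the observed part.

The results concern exact distributions, and we give neither an efficient algorithm nor a sample bound. Theorem~\ref{thm-rigid} gives uniqueness among regular graphs, and we have not shown that every sparsest graph fitting the data is regular. It also remains open whether Theorem~\ref{thm-nothing} holds at each fixed density above the threshold.

\appendix
\section{Additional Proofs}

Constants in exponents are positive, depend only on the fixed parameters, and may change from line to line.

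\subsection{Proof of Lemma~\ref{lem-tensor}}

We use two published results.
\begin{itemize}[itemsep=-1pt]
\item \citet{talagrand}: let $f(q)$ be the probability of an increasing event for a $q$-random set, and let $\iota_x(q)$ be the probability that $x$ is pivotal. On each compact subinterval of $(0,1)$ we have $f'\ge c\,f(1-f)\log(1/(2\max_x\iota_x))$, where $c>0$ depends only on the subinterval.
\item \citet{gallager}: for each integer $g>3$ there is $\delta>0$ with the following property. For large multiples $L$ of $g$, some $0/1$ matrix $P$ of size $(3L/g)\times L$, with $g$ ones per row, has no nonzero kernel vector with at most $\delta L$ nonzero entries. This holds over $\mathbb F_2$, and hence in characteristic zero.
\end{itemize}
Choose $a_0<a$ and $a_0'<a'$ with $\rho<a_0a_0'$. Choose $g$ with $3/g<\min\{a-a_0,a'-a_0'\}$, and take the corresponding $\delta$.

\textbf{Few products are redundant.} Take $t$ generic vectors in each of the dimensions $\lfloor a_0t\rfloor$ and $\lfloor a_0't\rfloor$. Let $f_t(q)$ be the probability that the product indexed by $(1,1)$ is spanned by a $q$-random set of the other products. The dependent sets are invariant under permutations of rows and of columns. So the expected rank of a $q$-random set has derivative $t^2(1-f_t(q))$, and
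\begin{equation}\label{eq-area}
\int_0^1(1-f_t(q))\,dq\to a_0a_0'\qquad(t\to\infty).
\end{equation}
Bessel's inequality gives $q(1-q)\sum_x\iota_x^2\le1/4$. By symmetry, each value $\iota_x$ occurs at least $t-1$ times. Hence $\max_x\iota_x\to0$, and by Talagrand's inequality the derivative of $\log(f_t/(1-f_t))$ tends to infinity, uniformly on compact subintervals. If $f_t(\rho)$ stayed away from zero along a subsequence, then $f_t\to1$ on $(\rho,1)$ along it, contradicting \eqref{eq-area}. We may therefore fix $t$ with $f_t(\rho)\le\delta/(2g)$.

\textbf{Removing the redundancy.} Since the inequalities on $g$ are strict, we may enlarge $L$ to a multiple of $gt$. It suffices to prove independence for one specialization of the vectors. Let the first coordinates of the $u_i$ form a direct sum of $L/t$ copies of the first configuration above, and append to $u_i$ column $i$ of $P$. Define the $v_j$ likewise from the second configuration, and pad with zeros.

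The grid $[L]^2$ splits into $t\times t$ tiles. Let $F^*$ consist of the elements of $F$ whose product, in the first coordinates, is spanned by those of the other elements of $F$ in the same tile. Different tiles are independent. By Hoeffding's inequality, with probability $1-e^{-cL}$ every row and column contains at most $\delta L/g$ elements of $F^*$.

Suppose this holds and $\sum_FN_{ij}\,u_i\otimes v_j=0$. The first coordinates show that the matrix $N$ is supported on $F^*$, and the appended ones give $PNP^\top=0$. Each column of $NP^\top$ has at most $\delta L$ nonzero entries and lies in $\ker P$, so $NP^\top=0$. The rows of $N$ then lie in $\ker P$, so $N=0$. \qed

\subsection{Proof of Theorem~\ref{thm-known}}

We write $n$ for the number of vertices, which affects only constants. For a small fixed $\epsilon>0$, put
\begin{gather*}
r=\lceil\log^8n\rceil,\qquad g=r^2,\qquad L=\lceil C_0\log\log n\rceil,\qquad \Delta=S(S+2),\\
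d_0=\lfloor(1-\epsilon)(\alpha-\gamma)L\rfloor,\qquad d_1=\lfloor(1-\epsilon)\gamma L\rfloor,\qquad d=d_0+d_1,\qquad \ell=L-d\ge\theta L .
\end{gather*}
Since $\rho<\rho_c(\gamma)$, we can choose $\epsilon$ so that Lemma~\ref{lem-tensor} applies in dimensions $d+d_1$ and $d$. In particular $d/L$ stays above $\rho$ by a constant. We take $C_0$ large, then $C_1$ so that $S\rho^L\ge\log^8n$, and finally $C_2$ large.

\paragraph{Step 1: Gadgets.}
Cut the order into consecutive blocks of $S$ vertices. In each block, \emph{reserve} a fraction $\epsilon/2$ of the targets and of the plain vertices, rounded down.

Split the hidden vertices of each block $b\ge2$ into groups of size $\ell$ and at most one smaller group. For each group, select from the unreserved vertices
\begin{itemize}[itemsep=-2pt]
\item $d_0$ plain vertices and $d_1$ targets of block $b+1$ that are children of the whole group;
\item $d_1$ targets of block $b-1$ that are parents of the whole group.
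\end{itemize}
A hidden vertex $i$ of the first block forms a group by itself. It selects children in the same way from block $i+1$, and it selects no parents. No vertex may be selected twice as a child or twice as a parent. A group with its selected vertices is a \emph{gadget}. Each gadget lies in an interval of length $\Delta$.

We select greedily, asking of each candidate whether it is adjacent to the whole group. A block serves at most $(\theta+o(1))S/\ell$ groups in each role. Thus at least $cS$ candidates of any required type are always available, and each qualifies independently with probability at least $\rho^L$. The selection fails with probability at most $\exp(-c\log^8n)$.

Condition on the answers. They do not involve pairs at distance more than $\Delta$, or pairs containing a reserved vertex. Only such pairs are used in the probability estimates below.

\paragraph{Step 2: Checks.}
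Let $M=10gr^2$ and $t_\sigma=100\Delta(1+\sigma M+\sigma^2M^2)$ for $\sigma\in[r]$. For each $\sigma$, partition the integers up to $n-K$ into arithmetic progressions with $g$ terms and difference $t_\sigma$. Those that meet $[n-K]$ are called \emph{lines}. Every hidden vertex lies on $r$ lines.

Assign to each line its own reserved vertex, later than all its terms, and call this vertex its \emph{check}. To see that this is possible, note that at most $r(x+1+gt_r)/g$ lines end at or after position $n-K-x$. At least $c(x+K)$ reserved vertices come after that position. For large $C_2$ the second number exceeds the first for all $x$, so we can assign checks from the end.

Call two positions \emph{far} if they differ by more than $20\Delta$. The lines have the following property.
\begin{quote}
(G) Let $i$ be hidden. The points other than $i$ on the lines through $i$ are pairwise far. If $Y$ is a line or a single point, then for all but two lines through $i$, all points other than $i$ are far from $Y$.
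\end{quote}
Indeed, suppose that $xt_\sigma+yt_{\sigma'}+zt_{\sigma''}$ has absolute value at most $40\Delta$, with distinct indices and integers $|x|,|y|,|z|<g$. It is a multiple of $100\Delta$, so it is zero. Comparing the coefficients of $1,M,M^2$ gives a Vandermonde system, so $x=y=z=0$. This gives the first claim. It also shows that at most one line through $i$ that is not parallel to $Y$ violates the second.

\paragraph{Step 3: A degenerate Jacobian.}
Write $x\circ y=xy^\top+yx^\top$, and put $a_j=A_{Oj}$, $s_i=\Sigma_{Oi}$ and $f_i=(A_{io})_{o\in I}$. We regard $f_i$ also as a vector indexed by $O$. The derivatives of the data with respect to $b_{ij}$ and $\omega_j$ are
\[
(s_i\circ a_j,\ a_jf_i^\top)\qquad\text{and}\qquad(a_ja_j^\top,\ 0).
\]
Hidden variances may be varied too, since this does not change $\M$. The rank of these vectors at any parameter value is a lower bound on $\dim\M$. So is the rank of any limit of rescalings of them.

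For an observed vertex $z$, let $C(z)$ be the set of hidden parents of $z$ on its line if $z$ is a check, and let $C(z)=\emptyset$ otherwise. Choose generic numbers $\lambda_{ho},\mu_{oh}$ and a small rational $\zeta\ne0$. Within each gadget, put weight $\lambda_{ho}$ from each hidden $h$ to each selected child $o$, and weight $\tau\zeta\mu_{oh}$ from each selected parent $o$ to $h$. Put weight $1$ on $h\to z$ for $h\in C(z)$, and weight $0$ on all other edges. Let the observed noise variances be $1$ and the hidden ones $\tau$.

Divide $(s_h,f_h)$ by $\tau$ for hidden $h$, let $\tau\to0$, and keep the same names for the limits. With $\mu_h=\sum_o\mu_{oh}e_o$ we obtain
\begin{align*}
a_h&=\textstyle\sum_o\lambda_{ho}e_o+\sum_{z:\,h\in C(z)}e_z, & s_h&=a_h+\zeta\mu_h, & f_h&=\zeta\mu_h &&(h\in H),\\
a_o&=e_o, & s_o&=e_o, & f_o&=\mathbf 1_{\{o\in I\}}e_o &&(o\in O).
\end{align*}
For each hidden $h$, fix a selected child $o(h)$ and discard the vector of the edge $h\to o(h)$. Exactly $|E|+|O|$ vectors remain. We show that they are independent.

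\paragraph{Step 4: Distant gadgets.}
A \emph{gadget cell} consists of the hidden vertices and selected children of one gadget. Every observed vertex in no gadget cell is called \emph{outer} and forms a cell by itself. Let $\beta(i)$ be the cell of $i$.

In this step we ignore coordinates indexed by reserved vertices. Put $u_i=(s_i-f_i,f_i)$. This is $(a_h,\zeta\mu_h)$ for a hidden vertex, $(e_o,0)$ for a plain vertex, and $(0,e_o)$ for a target. Partition the unreserved vertices into \emph{row sets}. The hidden vertices, plain selected children and selected parents of each gadget form one row set, and the remaining vertices are singletons.

The $u_i$ of different row sets use disjoint coordinates, and so do the $a_j$ of different cells. A list of distinct unit vectors and generic vectors becomes generic after a generic change of basis. Hence the $u_i$ of a row set are linearly isomorphic to a sublist of $L$ generic vectors in dimension $d+d_1$. This includes the gadgets of the first block, whose $u_i$ are independent if $d_1>0$. Likewise the $a_j$ of a gadget cell are isomorphic to a sublist of $L$ generic vectors in dimension $d$.

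Let $i_0<j_0$ be far hidden vertices, and let $R$ be a row set that meets $\beta(i_0)$. Take a linear relation among our vectors, with edge coefficients $c_{ij}$. Consider its entries $(x,y)$ in the first component and $(y,x)$ in the second, where $x$ is within $2\Delta$ of $i_0$ and $y\in\beta(j_0)$. The variance terms do not contribute. Nor do the terms $a_j(x)s_i(y)$, since they would require $i>j$. Subtracting the second component from the first, and keeping the second, gives
\[
\sum_{i\in R,\ j\in\beta(j_0),\ i\to j}c_{ij}\,u_i\otimes a_j=0 .
\]
Call the pair $\{\beta(i_0),\beta(j_0)\}$ \emph{good} if these products are independent for each of the at most $L$ choices of $R$. Then every relation vanishes on all edges between the two cells.

We also call a gadget cell and an outer vertex a good pair if the vertex has at most $d$ neighbors in the cell. Any two distinct outer vertices form a good pair. No other pairs are good. By Lemma~\ref{lem-tensor} and Chernoff's bound, for large $C_0$ each of the following pairs fails to be good with probability at most $g^{-3}$: the cells of two far hidden vertices; the cell of a hidden vertex and an outer vertex far from it; a gadget cell and a check.

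\paragraph{Step 5: Clean checks.}
For an outer vertex $z$, let $\Gamma(z)$ consist of the cell $\{z\}$ and, if $z$ is a check, the cells of the hidden vertices on its line. Let $\mathcal C$ be either a set $\Gamma(y)$ or a set consisting of one gadget cell. We say that $z$ is a \emph{clean check of $i$ for $\mathcal C$} if $i\in C(z)$ and every cell of $\Gamma(z)\setminus\{\beta(i)\}$ forms a good pair with every cell of $\mathcal C$. We claim that the following holds with probability $1-\exp(-c\log^8n)$.
\begin{quote}
(C) For every hidden $i$, every $\mathcal C$, and any two vertices other than $i$ in cells of $\mathcal C$, some clean check of $i$ for $\mathcal C$ is adjacent to neither of the two.
\end{quote}
By (G), at least $r-2$ lines through $i$ are far, apart from $i$, from the line or point that defines $\mathcal C$. The check of each such line has the required properties with probability at least $\rho(1-\rho)^2-(g+1)^2g^{-3}$. For different lines these events depend on disjoint sets of edges, because goodness of two gadget cells depends only on edges between unreserved vertices within $2\Delta$ of the two points. So all lines fail with probability at most $e^{-cr}$. A union bound over $O(n^4)$ choices proves the claim.

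\paragraph{Step 6: The remaining coefficients.}
Assume (C). By Step 4 we may drop the edges between good pairs of gadget cells. It suffices to prove that the first components of the remaining vectors are independent at $\zeta=0$, since independence then persists for small $\zeta$. At $\zeta=0$ we have $s_i=a_i$. A relation is thus a symmetric matrix $c$ with
\begin{equation}\label{eq-rel}
\sum_{i,j}c_{ij}\,a_ia_j^\top=0 .
\end{equation}
It vanishes on distinct nonadjacent pairs, between good pairs of gadget cells, and at each $(h,o(h))$. We show that $c=0$.

For a gadget cell $\beta$, let $V_\beta$ be the matrix with columns $a_j$, $j\in\beta$, restricted to the observed vertices of $\beta$. Any $d$ of its columns are independent. For an outer vertex $z$, equation \eqref{eq-rel} gives
\begin{equation}\label{eq-block}
V_\beta\Big(c_{\beta,z}+\sum_{j\in C(z)}c_{\beta,j}\Big)=0 .
\end{equation}
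In particular, $c_{\beta,z}=0$ if $\beta$ is good with every cell of $\Gamma(z)$.

\emph{Two hidden vertices.} Let $i,j$ be hidden, possibly equal. Let $z'$ be a clean check of $j$ for $\{\beta(i)\}$, and let $z$ be a clean check of $i$ for $\Gamma(z')$ that is not adjacent to $z'$. All pairs in $\Gamma(z)\times\Gamma(z')$ other than $(\beta(i),\beta(j))$ are good. By the remark after \eqref{eq-block}, entry $(z,z')$ of \eqref{eq-rel} reduces to
\begin{equation}\label{eq-three}
c_{ij}+c_{iz'}+c_{zj}=0 .
\end{equation}
If $i\ne j$, we can take $z$ nonadjacent to $j$ as well. Therefore
\begin{equation}\label{eq-two}
c_{ij}+c_{iz'}=0\quad\text{for every clean check $z'$ of $j$ for $\{\beta(i)\}$.}
\end{equation}
Taking $z'$ nonadjacent to $i$ gives $c_{ij}=0$.

\emph{A hidden vertex and a selected child.} Let $j$ be hidden and let $o$ be an observed vertex of a gadget cell $\beta$. Let $z'$ be a clean check of $j$ for $\{\beta\}$ that is not adjacent to $o$. Row $o$ of \eqref{eq-block} reads
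\[
c_{oj}+\sum_{i\in\beta\cap H}\lambda_{io}(c_{ij}+c_{iz'})=0 .
\]
If $j\notin\beta$, then \eqref{eq-two} gives $c_{oj}=0$. If $j\in\beta$, it gives $c_{oj}=-\lambda_{jo}(c_{jj}+c_{jz'})$. Applied to $o(j)$, this shows that $c_{jz'}=-c_{jj}$ for every clean check $z'$ of $j$ for $\{\beta\}$ that is not adjacent to $o(j)$. Choosing $z'$ adjacent to neither $o$ nor $o(j)$ now gives $c_{oj}=0$.

\emph{Hidden diagonal entries.} In \eqref{eq-three} with $i=j$, take both checks nonadjacent to $o(j)$. Both are clean for $\{\beta(j)\}$. Hence $c_{jj}-2c_{jj}=0$, and $c_{jj}=0$.

\emph{A hidden vertex and an outer vertex.} The sum in \eqref{eq-block} is now zero, so $c_{\beta,z}=0$ whenever $\beta$ and $z$ form a good pair. Let $i$ be hidden and $y$ outer. Take a clean check $z$ of $i$ for $\Gamma(y)$ that is not adjacent to $y$. Entry $(z,y)$ of \eqref{eq-rel} reduces to $c_{iy}=0$.

Thus $c$ is supported on $O\times O$, where \eqref{eq-rel} says that $c=0$. \qed

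\subsection{Proof of Theorem~\ref{thm-rigid}}

Generic points of an irreducible variety defined over $\mathbb Q$ are conjugate under automorphisms of $\C$. We can therefore choose generic complex parameters for $G$ and $G'$ that give the same data. Primes refer to $G'$.

\textbf{A common terminal set.} Let $D$ be the last $k$ vertices in a topological order of $G$, and delete them one at a time from the end. When $j$ is deleted it is a sink. So $\Sigma_{jj}$ is the only remaining data entry that involves $\omega_j$, and it is transcendental over the others. By induction and (R2) for $G'$, the vertex $j$ is a sink of what remains of $G'$. Hence $D$, in the same order, also ends a topological order of $G'$.

Put $U=O\setminus D$. For $j\in D$, let $F_j\subset\C$ be the algebraic closure of the field generated by the data on the observed vertices before $j$. Let $F$ be the smallest of these fields. By (R1), $F_j$ is also the algebraic closure of the field generated by the parameters before $j$, in either graph. So the weights into $j$ are algebraically independent over $F_j$, in either graph.

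Let $s_i=\Sigma_{Ui}$ and $s_i'=\Sigma'_{Ui}$. These agree for observed $i$. For $j\in D$,
\begin{equation}\label{eq-sj}
\sum_{i\in\pa(j)}b_{ij}s_i=s_j=\sum_{i\in\pa'(j)}b'_{ij}s'_i .
\end{equation}
Applying linear forms with coefficients in $F_j$ gives the following principle.
\begin{quote}
($*$) If a subspace spanned by vectors over $F_j$ contains $s_j$, then it contains $s_i$ for all $i\in\pa(j)$ and $s_i'$ for all $i\in\pa'(j)$.
\end{quote}

\textbf{The spaces $Q_j$ agree.} Fix $j\in D$ and $x\in F^U$. We claim that
\begin{equation}\label{eq-mod}
\text{the vectors } s_i,\ i\in D\setminus\{j\}, \text{ are independent modulo } Q_j+\C x .
\end{equation}
Otherwise one of them, $s_i$, lies in the span of $Q_j$, $x$ and the vectors of the earlier vertices of $D$. By ($*$) this span contains $Q_i$, so $\dim(Q_i+Q_j)\le\dim Q_j+k$. This contradicts (R3) and (R4).

Now let $i\in\pa'(j)\setminus D$. By ($*$), $s_i'$ lies in $Q_j+\spn\{s_{i'}:i'\in\pa(j)\cap D\}$. Applying \eqref{eq-mod} with $x=s_i'$ gives $s_i'\in Q_j$. Hence $Q_j'\subseteq Q_j$, and by symmetry $Q_j'=Q_j$.

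\textbf{The hidden vertices agree.} Let $i'\notin D$ be a vertex of $G'$. The nonzero vector $s'_{i'}$ lies in $Q_j$ for every $j\in\ch'(i')\cap D$. By (R3) and (R5), it is a combination with nonzero coefficients of vectors $s_i$, $i\in Z$, where $1\le|Z|\le k$. By (R4), $Z\subseteq\pa(j)$ for each of these $j$. Thus
\[
\ch'(i')\cap D\subseteq\ch(i)\cap D\qquad\text{for all }i\in Z .
\]
By symmetry, the right side is contained in some $\ch'(i'')\cap D$ with $i''\notin D$. Now (R3) forces $i''=i'$, equality of the sets, and $|Z|=1$.

This gives a bijection between the vertices outside $D$ that preserves children in $D$ and preserves the vectors $s_i$ up to scalars in $F$. It fixes $U$, because no two $s_i$ are parallel by (R4). Rename and rescale the hidden variables of $G'$ so that $s_i'=s_i$ for all $i$. Then \eqref{eq-sj}, \eqref{eq-mod} and (R4) give $b_{ij}=b'_{ij}$ for all $j\in D$ and all $i$, where absent edges have weight zero.

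\textbf{The covariances agree.} The matrix $N=\Sigma-\Sigma'$ vanishes on $O\times O$ and on $U\times V$. Let $h,h'$ be hidden, possibly equal. Choose distinct $j,j'\in D$ with $h\to j$ and $h'\to j'$. By symmetry we may assume that $j$ precedes $j'$. We have
\[
0=N_{jj'}=\sum_{i\in\pa(j')}b_{ij'}N_{ij},\qquad N_{ij}\in F_{j'},
\]
so $N_{h'j}=0$ by algebraic independence. In turn,
\[
0=N_{h'j}=\sum_{i\in\pa(j)}b_{ij}N_{h'i},\qquad N_{h'i}\in F_j,
\]
so $N_{h'h}=0$. The recursion $N_{hj}=\sum_ib_{ij}N_{hi}$ along $D$ then gives $N=0$. The same minors of $\Sigma$ and $\Sigma'$ vanish, so the two graphs have the same d-separations.

\textbf{The targets have the same descendants.} Let $o\in I\cap U$, let $h$ be hidden, and let $j\in D$ be a child of $h$. Then $0=A_{jo}-A'_{jo}=\sum_{i\in\pa(j)}b_{ij}(A_{io}-A'_{io})$, so $A_{ho}=A'_{ho}$. A target in $D$ has only observed descendants, and its effects on them are part of the data. Hence every target has the same descendants in both graphs, and the edges at it have the same orientation. \qed

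\subsection{Proof of Theorem~\ref{thm-regular}}

Since $\rho<\rho_c(\gamma)\le\alpha$, we can fix $\rho'\in(\rho,\alpha)$. We first prove a lemma.

\begin{lemma}\label{lem-star}
Consider a random order DAG with a balanced labeling and generic parameters, and an independent $\rho'$-random vertex set $N$. With probability at least $1-\exp(-\log^7n)$, the vectors $\Sigma_{Oi}$, $i\in N\cup Z$, are independent for every vertex set $Z$ with $|Z|\le k+1$.
\end{lemma}

\begin{proof}
Fix $Z$. A hidden vertex $h$ is followed by $x\ge K$ vertices, of which at most $(\theta+o(1))x$ are hidden. Since $1-\rho'>\theta$, with probability $1-e^{-cK}$ at least $(\theta+c)x$ of them lie outside $N\cup Z$. Going from the last hidden vertex to the first, match each to an unused child outside $N\cup Z$. Each step has at least $cK$ candidates and fails with probability $e^{-cK}$. A union bound over $h$ and the $\exp(O(\log^5n))$ sets $Z$ gives the stated probability.

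The kernel of $A_{OV}$ is spanned by the vectors $e_h-\sum_jb_{hj}e_j$, $h\in H$. Restricted to the matched children, these form a square matrix. It is nonsingular, because the matching contributes a monomial to the determinant that no other term cancels. So no nonzero kernel vector is supported on $N\cup Z$, and the columns $A_{Oi}$, $i\in N\cup Z$, are independent.

With $\omega_j=\tau^{-j}$ we have $\Sigma_{Oi}/\omega_i\to A_{Oi}$ as $\tau\to0$. Hence the $\Sigma_{Oi}$ are independent for generic variances. Normalizing the hidden variances only rescales them.
\end{proof}

\textbf{Preparations.} W.h.p.\ every vertex $i$ is an ancestor of every $j\ge i+w$, since a path of length two is missing with probability at most $(1-\rho^2)^{w-1}$. So a terminal set of size at most $k$ lies among the last $k+w$ vertices, and one of size $k$ contains the last $k-w$.

By Chernoff's bound, w.h.p.\ each vertex before the last $k-w$ has at least $\kappa$ children among them, and none of these sets of children contains another. Also, for distinct $i,j>n-2K$, at least $k+1$ vertices of the first half are parents of $i$ but not of $j$. This proves (R3).

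A \emph{truncation} is a set $W=[t]\setminus D'$ with $t\ge n-2K$, $D'\subseteq(n-2K,n]$ and $|D'|\le k+1$. There are $\exp(O(\log^5n))$ truncations. W.h.p.\ the labeling of $[n]$ satisfies the interval conditions with $S^{2/3}$ in place of $S^{3/4}$, and $K_n\ge4K$ for large $n$. Every truncation is then balanced, and it stays balanced if one vertex $o\le n-2K$ is relabeled as hidden. By Theorem~\ref{thm-known}, Lemma~\ref{lem-star} and a union bound, w.h.p.\ every truncation $W$ has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=-1pt]
\item $G_n[W]$ is identifiable, also after any one vertex $o\le n-2K$ is relabeled as hidden.
\item For $j\notin W$ and $Z\subseteq W$ with $|Z|\le k+1$, the vectors $\Sigma_{O\cap W,\,i}$ of $G_n[W]$, $i\in(\pa(j)\cap W)\cup Z$, are independent.
\end{enumerate}
For (b), we couple $\pa(j)\cap W$ inside a $\rho'$-random subset of $W$ that is independent of $G_n[W]$. Property (a) gives (R1), and (b) gives (R4).

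\textbf{Property (R2).} Let $o$ be an observed non-sink of $G_n-D$. Call a number \emph{known} if it is algebraic over the data of $G_n-D$ other than $\Sigma_{oo}$.

Suppose first that $o\le n-2K$. The vertex $u=n-K$ is an observed descendant of $o$, so $\Sigma_{ou}\ne0$. The ratio $\Sigma_{oo}/\Sigma_{ou}^2$ is invariant under rescaling $X_o$. It is therefore a function of the parameters of the model in which $o$ is hidden, and it is known by (a). Hence $\Sigma_{oo}$ is known.

Now suppose that $o>n-2K$, and let $j$ be its first child outside $D$. The truncation $W=[j-1]\setminus(D\cup\{o\})$ is closed under taking parents, and its parameters are known by (a). Put $s_i=\Sigma_{O\cap W,\,i}$. By (b), the known vector $s_o$ determines the weights into $o$. So $\Sigma_{io}$ is known for every $i\in W$.

The vectors $s_i$, $i\in\pa(j)$, are independent. Otherwise, by (b), $s_o$ would lie in the span of the others. As in ($*$), so would $s_i$ for every $i\in\pa(o)$, which contradicts (b) for $i\in\pa(o)\setminus\pa(j)$. Hence $s_j$ determines the weights into $j$. The equation $\Sigma_{oj}=\sum_{i\in\pa(j)}b_{ij}\Sigma_{io}$ now shows that $\Sigma_{oo}$ is known.

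\textbf{Property (R5).} Fix a set $D$ of $k$ of the last $k+w$ vertices, and distinct $j_1,\dots,j_\kappa\in D$. Let $W=[n]\setminus D$. Condition on $G_n[W]$ and compute the vectors $s_i$ in that graph. When $D$ is terminal, these are the vectors in (R5). By Lemma~\ref{lem-star} and Markov's inequality, except on an event of probability $\exp(-\log^6n)$, a $\rho'$-random set of the $s_i$ is dependent with conditional probability at most $\exp(-\log^6n)$.

Take independent $\rho'$-random sets $N_1,\dots,N_\kappa\subseteq W$, and retain each of their elements with probability $\rho/\rho'$. We can couple these so that the retained part of $N_t$ contains $\pa(j_t)\cap W$. Let $Y_0=\C^{O\cap W}$, and let $Y_t$ be the intersection of $Y_{t-1}$ with the span of the retained vectors of $N_t$. Then $Y_\kappa\supseteq\bigcap_tQ_{j_t}$.

Say that step $t$ \emph{succeeds} if $Y_t$ lies in the span of at most $w$ of the $s_i$, or if
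\[
\dim Y_t\le\Big(1-\frac1{2w}\Big)\dim Y_{t-1}.
\]
Given the past, a step fails with probability at most $e^{-cw}$. To see this, assume that the vectors of $N_t$ are independent. Use them as coordinates on the intersection $Y'$ of their span with $Y_{t-1}$, and put $y=\dim Y'$. Then $Y_t$ consists of the vectors of $Y'$ that vanish on the discarded coordinates. There are three cases.
\begin{itemize}[itemsep=-1pt]
\item If $Y'$ is supported on at most $w$ coordinates, the step succeeds.
\item If its support is larger and $y<w$, it suffices to discard one coordinate of the support.
\item If $y\ge w$, choose $y$ coordinates that are independent on $Y'$. Form from them $\lfloor y/w\rfloor\ge y/(2w)$ disjoint groups of size $w$. It suffices to discard one coordinate in each group.
\end{itemize}
The failure probability is thus at most $n(\rho/\rho')^w+\exp(-\log^6n)\le e^{-cw}$.

If at least half of the steps succeed, then $Y_\kappa$ lies in the span of at most $w\le k$ of the $s_i$, because $|O|e^{-\kappa/(4w)}<1$. This fails with probability at most $2^\kappa e^{-cw\kappa/2}\le\exp(-c\log^5n)$. There are only $\exp(O(\log^4n))$ choices of $D$ and $\{j_1,\dots,j_\kappa\}$, so (R5) holds w.h.p. \qed

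\end{document}
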